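# A SHORT PROOF THAT THE JEFFREYS PRIOR IS A REFERENCE PRIOR FOR $f$-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Résumé.** Van Biesbroeck, Gauchy, Garnier et Feau ont calculé la limite d'une information mutuelle construite sur une $f$-divergence, et en ont déduit l'optimalité du prior de Jeffreys. Cette note donne une preuve courte et autonome de leur théorème. Une inégalité de Hölder y remplace la méthode de Laplace, et la log-concavité de la vraisemblance devient inutile.

**Mots-clés.** Prior de Jeffreys, $f$-divergence, vraisemblance marginale, affinité de Hellinger

**Abstract.** Van Biesbroeck, Gauchy, Garnier and Feau computed the limit of a mutual information built on an $f$-divergence, and deduced the optimality of the Jeffreys prior. This note gives a short, self-contained proof of their theorem. One Hölder inequality replaces Laplace's method, and log-concavity of the likelihood is no longer needed.

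**Keywords.** Jeffreys prior, $f$-divergence, marginal likelihood, Hellinger affinity

## 1 Introduction

A reference prior, in the sense of Bernardo (1979), makes a large sample as informative as possible about the parameter. When information is measured by the Kullback-Leibler divergence in a regular model, Clarke and Barron (1994) proved that this selects the Jeffreys prior. Other divergences were studied by Clarke and Sun (1997), Ghosh et al. (2011) and Liu et al. (2014).

Motivated by sensitivity analysis, Van Biesbroeck et al. (2023) treated the $f$-divergences for which $f(x)$ behaves like $\alpha x^\beta$ near $0$, with $\beta<0$. We give a simpler proof of their theorem. It rests on one observation: the moment bound that is needed anyway for uniform integrability also bounds the posterior density in $L^2$. By interpolation, it is then enough to approximate the likelihood in $L^{1/2}$, where dominated convergence applies directly.

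Section 2 fixes the notations and Section 3 reviews the earlier argument. The theorem is stated in Section 4 and proved in Section 5, with one lemma proved in Section 6. Section 7, which is not part of the proof, shows that a condition on the parameter set cannot be omitted when $\beta<-1$. Section 8 concludes.

## 2 Bayesian framework and notations

Let $\Theta\subset\mathbb R^d$ be compact and let $\lambda$ be the Lebesgue measure. A *prior* is a probability density $\pi$ that is continuous and positive on $\Theta$. We extend it by $0$ outside $\Theta$, and write $m=\min_\Theta\pi$ and $M=\max_\Theta\pi$.

The parameter $T$ has density $\pi$. Given $T=\theta$, the observations $Y_1,Y_2,\dots$ are independent with density $\ell(\cdot|\theta)$ with respect to a measure $\mu$. The symbols $\mathbb P,\mathbb E$ refer to the joint law, and $\mathbb P_\theta,\mathbb E_\theta$ to the law given $T=\theta$. Put $\mathbf Y=(Y_1,\dots,Y_k)$ and

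$$\ell_k(\mathbf y|\theta)=\prod_{i=1}^k\ell(y_i|\theta),\qquad p_{\mathbf Y}(\mathbf y)=\int_\Theta\ell_k(\mathbf y|\theta)\pi(\theta)\,d\theta .$$

The $f$-divergence mutual information is

$$I_{d_f}(\pi|k)=\mathbb E\,f\big(k^{-d/2}R_k\big),\qquad\text{where}\quad R_k=k^{d/2}\,\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|T)} .$$

The local likelihood ratio and the normalized score are

$$Z_k(h)=\frac{\ell_k(\mathbf Y|T+h/\sqrt k)}{\ell_k(\mathbf Y|T)},\qquad S_k=\frac1{\sqrt k}\sum_{i=1}^k\nabla\log\ell(Y_i|T).$$

Derivatives are taken in the parameter. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|A|$ for the determinant of a matrix $A$.

## 3 Earlier proofs, a brief review

Van Biesbroeck et al. (2023) approximate $R_k$ by Laplace's method. They discard three exceptional events, split the integral into a near part and a far part, and control the far part by strict concavity of the log-likelihood. They then prove uniform integrability for each $\theta$, invoking a negative moment bound and an expansion from Clarke and Barron (1990). A further domination lets them integrate over $\theta$. Van Biesbroeck (2023) uses the same approach for $\beta\in(0,1)$.

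We keep three of their ideas: combining convergence in probability with uniform integrability, bounding negative moments through a ball of radius of order $k^{-1/2}$, and ending with Jensen's inequality.

Several other ingredients are classical. Statement (8) below is the Clarke-Barron expansion, taken under the joint law. Expansion (6) is Le Cam's local asymptotic normality, and bounds such as (5) are basic to Ibragimov and Has'minskii (1981). Bounds on information through small balls and coverings appear in Haussler and Opper (1997) and Chen et al. (2016). Whatever we use of these is proved here. The step for which we know no earlier source is the interpolation that leads to (8).

## 4 Main result

We use only the following part of the regularity setting of Clarke and Barron (1994).

**Assumption 1.** The densities $\ell(y|\theta)$ are defined for $\theta$ in an open set $U\supset\Theta$. They are positive and twice continuously differentiable in $\theta$. Distinct points of $\Theta$ give distinct distributions. For $\theta\in\Theta$, the score $\nabla\log\ell(Y_1|\theta)$ is centered under $\mathbb P_\theta$, with covariance $\mathcal I(\theta)=-\mathbb E_\theta\nabla^2\log\ell(Y_1|\theta)$. The matrix $\mathcal I(\theta)$ is continuous and positive definite.

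The second assumption is the exponential moment condition of Van Biesbroeck et al. (2023), with continuity in $\theta$ weakened to boundedness. We take $\delta$ small enough that $U$ contains the $\delta$-neighborhood of $\Theta$.

**Assumption 2.** For some $\xi,\delta>0$, the function $H_\theta(y)=\sup_{\|t-\theta\|<\delta}\|\nabla^2\log\ell(y|t)\|$ satisfies

$$K:=\sup_{\theta\in\Theta}\mathbb E_\theta\,e^{\xi H_\theta(Y_1)}<\infty .$$

Call $\Theta$ *thick* if there is $\kappa>0$ such that $\lambda(\Theta\cap B(\theta,s))\ge\kappa s^d$ for all $\theta\in\Theta$ and $0<s\le1$. A convex $\Theta$ of positive volume is thick, as one sees by contracting it toward $\theta$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $f:(0,\infty)\to\mathbb R$ be measurable and locally bounded, with*

$$f(x)=\alpha x^\beta+o(x^\beta)\quad(x\to0^+),\qquad f(x)=O(x)\quad(x\to\infty),$$

*for some $\alpha\in\mathbb R$ and $\beta<0$. If $\beta<-1$, suppose that $\Theta$ is thick. Then, for every prior $\pi$,*

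$$\lim_{k\to\infty}k^{d\beta/2}I_{d_f}(\pi|k)=\alpha C_\beta\int_\Theta\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}\,d\theta,\tag{1}$$

*with $C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}$. If in addition $\alpha(\beta+1)>0$, the Jeffreys prior $J\propto|\mathcal I|^{1/2}$ satisfies*

$$\lim_{k\to\infty}k^{d\beta/2}\big(I_{d_f}(J|k)-I_{d_f}(\pi|k)\big)\ge0,\tag{2}$$

*with equality if and only if $\pi=J$.*

The original statement also requires the Hessian of the log-likelihood to be negative definite, which we do not. Three of its other points are made precise here.

- The original definition of $I_{d_f}$ takes $x\mapsto f(1/x)$ concave. This makes $f$ continuous, hence measurable and locally bounded.
- The limit (1), called positive there, has the sign of $\alpha$.
- The original proof treats $\Theta$ as convex, since it applies Hessian bounds on $\Theta$ along segments joining points of $\Theta$. Theorem 1 covers every convex $\Theta$ for all $\beta<0$, and every compact $\Theta$ for $-1\le\beta<0$. For $\beta<-1$, formula (1) is false on some compact sets (Section 7).

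## 5 Proof of theorem 1

Lemma 1, proved independently in Section 6, says that the sequences $(R_k^{-1})$ and $(R_k^\beta)$ are uniformly integrable. For $h\in\mathbb R^d$, define

$$u_k(h)=\pi(T+h/\sqrt k)\,Z_k(h),\qquad v_k(h)=\pi(T)\exp\big(h^\top S_k-\tfrac12h^\top\mathcal I(T)h\big),$$

with $u_k(h)=0$ when $T+h/\sqrt k\notin\Theta$. Then $\mathbb E\,u_k(h)\le M$ and $\int u_k\,dh=R_k$, while

$$G_k:=\int v_k\,dh=(2\pi)^{d/2}\,\pi(T)\,|\mathcal I(T)|^{-1/2}\exp\big(\tfrac12S_k^\top\mathcal I(T)^{-1}S_k\big).$$

By the central limit theorem under each $\mathbb P_\theta$, the pair $(T,\mathcal I(T)^{-1/2}S_k)$ converges in law to $(T,X)$, where $X\sim\mathcal N(0,I_d)$ is independent of $T$. Hence $(S_k)$ is tight, and $G_k$ converges in law to

$$G=(2\pi)^{d/2}\,\pi(T)\,|\mathcal I(T)|^{-1/2}e^{\|X\|^2/2}.\tag{3}$$

Steps 1 to 3 show that $R_k$ has the same limit.

**Step 1: a dominating function.** There is $c>0$ such that

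$$\frac12\int\Big(\sqrt{\ell(y|t)}-\sqrt{\ell(y|\theta)}\Big)^2d\mu(y)\ge c\,\|t-\theta\|^2\qquad(\theta,t\in\Theta).\tag{4}$$

Otherwise the integral divided by $\|t-\theta\|^2$ tends to $0$ along pairs $\theta_n\ne t_n$. By compactness we may assume that $\theta_n\to\theta$, $t_n\to t$ and $(t_n-\theta_n)/\|t_n-\theta_n\|\to e$. Fatou's lemma gives $\ell(\cdot|t)=\ell(\cdot|\theta)$ a.e. if $t\neq\theta$, and $\frac14e^\top\mathcal I(\theta)e=0$ if $t=\theta$. Both contradict Assumption 1.

The left side of (4) equals $1-\int\sqrt{\ell(y|t)\ell(y|\theta)}\,d\mu(y)$, so this last integral is at most $e^{-c\|t-\theta\|^2}$. Conditional independence of the observations then gives

$$\mathbb E\,u_k(h)^{1/2}\le M^{1/2}e^{-c\|h\|^2}\qquad\text{for all }k\text{ and }h.\tag{5}$$

**Step 2: convergence in $L^{1/2}$.** Fix $h$. Under $\mathbb P_\theta$ and for large $k$, Taylor's formula gives

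$$\log Z_k(h)=h^\top S_k+\frac1{2k}\sum_{i=1}^kh^\top\nabla^2\log\ell(Y_i|\theta)h+\varepsilon_k,$$

$$\mathbb E_\theta|\varepsilon_k|\le\frac{\|h\|^2}2\,\mathbb E_\theta\sup_{\|t-\theta\|\le\|h\|/\sqrt k}\big\|\nabla^2\log\ell(Y_1|t)-\nabla^2\log\ell(Y_1|\theta)\big\| .$$

The supremum tends to $0$ and is dominated by $2H_\theta(Y_1)$, so $\mathbb E_\theta|\varepsilon_k|\to0$. By the law of large numbers,

$$\log Z_k(h)-h^\top S_k+\tfrac12h^\top\mathcal I(T)h\longrightarrow0\tag{6}$$

in probability under each $\mathbb P_\theta$, hence under $\mathbb P$. Also $\pi(T+h/\sqrt k)\to\pi(T)$ in probability, because $\pi$ is bounded and translations are continuous in $L^1(\mathbb R^d)$. Since $(S_k)$ is tight, $\Delta_k(h):=|u_k(h)-v_k(h)|$ tends to $0$ in probability.

Fix $L>0$. When $\|S_k\|\le L$, we have $v_k(h)\le g(h):=Me^{L\|h\|-c'\|h\|^2}$, where $2c'>0$ is the least eigenvalue of $\mathcal I$ over $\Theta$. For each $h$, the variables $\mathbb 1_{\{\|S_k\|\le L\}}\Delta_k(h)^{1/2}$ thus have second moments at most $M+g(h)$, so their expectations tend to $0$. By (5), these expectations are at most $M^{1/2}e^{-c\|h\|^2}+g(h)^{1/2}$, which is integrable in $h$. Dominated convergence gives

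$$\mathbb E\Big[\mathbb 1_{\{\|S_k\|\le L\}}\int\Delta_k^{1/2}\,dh\Big]\longrightarrow0 .$$

As $L$ is arbitrary and $(S_k)$ is tight,

$$\int\Delta_k^{1/2}\,dh\longrightarrow0\quad\text{in probability.}\tag{7}$$

**Step 3: interpolation.** Let $\pi(t|\mathbf Y)=\pi(t)\ell_k(\mathbf Y|t)/p_{\mathbf Y}(\mathbf Y)$ be the density of $T$ given $\mathbf Y$. The substitution $t=T+h/\sqrt k$ gives

$$Q_k:=\int\Big(\frac{u_k}{R_k}\Big)^2dh=k^{-d/2}\int_\Theta\pi(t|\mathbf Y)^2\,dt=\mathbb E\Big[\frac{\pi(T)}{R_k}\,\Big|\,\mathbf Y\Big].$$

By Lemma 1, both $R_k^{-1}$ and $Q_k$ have bounded expectations, so they are tight. The sequence $\int v_k^2\,dh$ is also tight, being a fixed continuous function of $(T,S_k)$.

Hölder's inequality gives $(\int\Delta_k)^3\le(\int\Delta_k^{1/2})^2\int\Delta_k^2$. Since $|R_k-G_k|\le\int\Delta_k$ and $\Delta_k^2\le u_k^2+v_k^2$, we obtain

$$\Big|1-\frac{G_k}{R_k}\Big|^3\le\Big(\int\Delta_k^{1/2}\,dh\Big)^2\Big(\frac{Q_k}{R_k}+\frac1{R_k^3}\int v_k^2\,dh\Big).$$

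The first factor tends to $0$ in probability by (7), and the second is tight. Therefore

$$G_k/R_k\longrightarrow1\quad\text{in probability,}\tag{8}$$

and $R_k$ converges in law to $G$.

**Step 4: the limit.** Uniform integrability of $(R_k^\beta)$, formula (3) and the identity $\mathbb E\,e^{\beta\|X\|^2/2}=(1-\beta)^{-d/2}$ yield

$$\mathbb E\,R_k^\beta\longrightarrow\mathbb E\,G^\beta=C_\beta\int_\Theta\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}\,d\theta .$$

For each $\varepsilon>0$, the hypotheses on $f$ provide a constant $A_\varepsilon$ such that $|f(x)-\alpha x^\beta|\le\varepsilon x^\beta+A_\varepsilon x$ for all $x>0$. Take $x=k^{-d/2}R_k$, whose expectation is $1$. Then

$$\big|k^{d\beta/2}I_{d_f}(\pi|k)-\alpha\,\mathbb E\,R_k^\beta\big|\le\varepsilon\,\mathbb E\,R_k^\beta+A_\varepsilon k^{d\beta/2}.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (1).

**Step 5: the optimum.** If $\alpha(\beta+1)>0$, the function $\varphi(x)=\alpha C_\beta x^{-\beta}$ is strictly concave on $(0,\infty)$. By Jensen's inequality, the limit (1) satisfies

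$$\mathbb E\,\varphi\Big(\frac{|\mathcal I(T)|^{1/2}}{\pi(T)}\Big)\le\varphi\Big(\int_\Theta|\mathcal I(\theta)|^{1/2}\,d\theta\Big).$$

Equality holds exactly when $|\mathcal I|^{1/2}/\pi$ is a.e. constant on $\Theta$, that is, when $\pi$ and $J$ define the same distribution. Since $J$ is itself a prior, (2) and its equality case follow. ∎

## 6 A technical lemma

**Lemma 1.** *Let $b>0$, and suppose that $\Theta$ is thick if $b>1$. Then $(R_k^{-b})_{k\ge1}$ is uniformly integrable under $\mathbb P$.*

*Proof.* Put $q=2b$ and choose $r\in(0,1]$ with $(1+2q)r<\delta$ and $(q+2q^2)r^2\le\xi$. Work under $\mathbb P_\theta$ and let $\bar H=\frac1k\sum_{i=1}^kH_\theta(Y_i)$. By convexity, $\mathbb E_\theta e^{\xi\bar H}\le K$.

Taylor's formula gives $|\log Z_k(h)-h^\top S_k|\le\frac12\|h\|^2\bar H$ for $\|h\|<\delta$. For $\|h\|\le r$, apply this at $h$ and at $-2qh$. The score cancels, leaving

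$$-2q\log Z_k(h)-\log Z_k(-2qh)\le(q+2q^2)r^2\bar H\le\xi\bar H .$$

Thus $Z_k(h)^{-q}\le Z_k(-2qh)^{1/2}e^{\xi\bar H/2}$. A likelihood ratio has mean $1$, so the Cauchy-Schwarz inequality gives $\mathbb E_\theta Z_k(h)^{-q}\le K^{1/2}$.

Let $w_k(\theta)$ be the volume of $D=\{h:\|h\|\le r,\ \theta+h/\sqrt k\in\Theta\}$. We have $R_k\ge m\int_DZ_k\,dh$. Jensen's inequality for $x\mapsto x^{-q}$ and the uniform law on $D$ then yields

$$\mathbb E_\theta\big[(w_k(\theta)/R_k)^{2b}\big]\le K^{1/2}m^{-2b},\tag{9}$$

a bound that is trivial if $w_k(\theta)=0$. If $\Theta$ is thick, then $w_k\ge\kappa r^d$. The sequence $(R_k^{-b})$ is therefore bounded in $L^2$, which proves the lemma in that case.

For a general compact $\Theta$ it suffices to treat $b=1$, since $x^b\le1+x$ for $b\le1$. Partition $\mathbb R^d$ into congruent cubes of diameter $r/\sqrt k$. For $\theta$ in a cube $V$, let $a_k(\theta)=\lambda(V\cap\Theta)/\lambda(V)$. Almost everywhere on $\Theta$ we have $0<a_k\le1$ and $w_k\ge(r/\sqrt d)^da_k$.

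By (9), the variable $W_k=a_k(T)/R_k$ satisfies $\mathbb E_\theta W_k^2\le C^2$, with $C$ independent of $\theta$ and $k$. Hence

$$\mathbb E\,|R_k^{-1}-W_k|\le CM\int_\Theta(a_k^{-1}-1)\,d\theta=CM\sum_{V:\,\lambda(V\cap\Theta)>0}\lambda(V\setminus\Theta).$$

The sum is at most $\lambda\{t:0<\operatorname{dist}(t,\Theta)\le r/\sqrt k\}$, which is finite and tends to $0$ because $\Theta$ is compact. So $(R_k^{-1})$ is the sum of a sequence bounded in $L^2$ and a sequence tending to $0$ in $L^1$. It is therefore uniformly integrable. ∎

## 7 A counterexample without thickness

Let $\beta<-1$ and $f(x)=\alpha x^\beta$ with $\alpha\neq0$. Take the strictly log-concave model $\mathcal N(\theta,1)$, with the uniform prior on the compact set

$$\Theta=\{0\}\cup\bigcup_{n\ge10}\Theta_n,\qquad\Theta_n=[1/n,\ 1/n+e^{-n}].$$

Assumptions 1 and 2 hold. The interval $\Theta_n$ has prior mass $p_n=e^{-n}/\lambda(\Theta)$, and its distance to the rest of $\Theta$ is at least $1/(2n^2)$.

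Take $k=n^6$, let $\bar Y$ be the sample mean, and put

$$F=\{T\in\Theta_n,\ \operatorname{dist}(\bar Y,\Theta_n)<1/(4n^2)\},\qquad\rho=p_{\mathbf Y}(\mathbf Y)/\ell_k(\mathbf Y|T).$$

For large $n$ and all $\theta$,

$$\mathbb P_\theta\big(|\bar Y-\theta|\ge1/(4n^2)\big)\le2e^{-n^2/32}\le p_n\le\tfrac12 .$$

It follows that $\mathbb P(F)\ge p_n/2$ and

$$\mathbb E[\rho\mathbb 1_F]=p_n\,\mathbb P\big(\operatorname{dist}(\bar Y,\Theta_n)<1/(4n^2)\big)\le2p_n^2 .$$

Jensen's inequality conditionally on $F$ gives

$$k^{\beta/2}\,\mathbb E\rho^\beta\ge k^{\beta/2}\,\mathbb P(F)^{1-\beta}\,\big(\mathbb E[\rho\mathbb 1_F]\big)^\beta\ge2^{2\beta-1}n^{3\beta}p_n^{1+\beta}\longrightarrow\infty .$$

Thus $k^{\beta/2}I_{d_f}(\pi|k)$ is unbounded, and (1) fails.

## 8 Conclusion and perspectives

The theorem of Van Biesbroeck et al. (2023) follows from one moment bound used twice. At exponent $-1$ the bound controls the posterior in $L^2$, and Hölder's inequality turns a pointwise expansion of the likelihood into an expansion of the marginal. At exponent $\beta$ it justifies taking expectations.

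The interpolation step uses neither independence nor the Gaussian form of the limit. It may therefore also be useful for reference priors in dependent or non-regular models.
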